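# GAUSSIAN FLUCTUATIONS OF THE PLANAR EMPIRICAL QUANTIZATION ERROR WITH PROPORTIONALLY MANY CENTERS

Claude

*Autonomous unpublished manuscript*

Let $e_{n,r}(P_k)$ be the $n$th quantization error of order $r>0$, for any norm on $\mathbb R^d$, of the empirical measure of $k$ independent observations from $P$. Suppose that $n/k\to\theta$, where $\theta$ is positive and smaller than the mass of the absolutely continuous part of $P$. For $d=2$ we prove a central limit theorem for $e_{n,r}(P_k)^r$ and find the exact rate of its moderate deviations, with no moment or regularity assumption on $P$. In every dimension we determine the a.s. limits of the rescaled error and of its increments in $n$, and the threshold above which truncation leaves the error unchanged.

*AMS subject classifications.* Primary 60F05, 60D05; secondary 60F10, 62H30, 94A29.

*Key words and phrases.* Empirical quantization error, $k$-means, $k$-median, central limit theorem, exact penalty.

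## 1. Introduction

The distortion that an optimal quantizer attains on its own training data is a basic statistic in data compression and cluster analysis. To interpret it one needs to know its size and the law of its fluctuations.

Let $X_1,X_2,\dots$ be i.i.d. with distribution $P$ on $\mathbb R^d$ and let $P_k=k^{-1}\sum_{i\le k}\delta_{X_i}$. Fix a norm and $0<r<\infty$, and write $d_\alpha(x)=\min_{a\in\alpha}\|x-a\|$. The $n$th empirical quantization error is defined by

$$e_{n,r}(P_k)^r=\min\Big\{\frac1k\sum_{i=1}^k d_\alpha(X_i)^r:\ \alpha\subset\mathbb R^d,\ 1\le|\alpha|\le n\Big\}.\tag{1.1}$$

For the Euclidean norm and $r=2$ or $r=1$, this is the optimal value of the $n$-means or $n$-median problem. The truncated error $e^{(c)}_{n,r}(P_k)$ is obtained on replacing $d_\alpha$ by $d_\alpha\wedge c$.

For fixed $n$, distributional limits go back to Pollard (1982). For growing $n$ and compactly supported $P$, Zemel (1985), Rhee and Talagrand (1989) and Graf and Luschgy (2002) obtained strong laws and concentration inequalities by comparison with the quantization problem for $P$. That comparison loses its force when $n$ is proportional to $k$, since a typical center then serves a bounded number of observations. In this regime Hochbaum and Steele (1982) proved a strong law for uniform samples in the square, with $r=1$ and centers chosen among the observations. McGivney and Yukich (1999) treated a capacitated version for general densities. To our knowledge, no limit distribution has been established for (1.1) in this regime.

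We find the limit distribution in the plane. Let $P=P_a+P_s$ be the Lebesgue decomposition and let $h$ be the density of $P_a$. Our standing assumption is

$$n=n(k),\qquad n/k\to\theta,\qquad 0<\theta<\theta_0:=P_a(\mathbb R^d).\tag{1.2}$$

Thus every $\theta\in(0,1)$ is allowed if $P$ has a density. Let $m_k$ be a median of $e_{n,r}(P_k)^r$. For $d=2$ we show that there is $\sigma^2\in(0,\infty)$ such that

$$k^{(1+r)/2}\big(e_{n,r}(P_k)^r-m_k\big)\to N(0,\sigma^2)\quad\text{in distribution},\tag{1.3}$$

and that each tail of the left side at level $t$ is $\exp(-(1+o(1))t^2/2\sigma^2)$ throughout the range $1\ll t\ll\sqrt k$. For every $d$ we show that

$$k^{r/d}e_{n,r}(P_k)^r\to\beta(\theta),\qquad k^{1+r/d}\big(e_{n,r}(P_k)^r-e_{n+1,r}(P_k)^r\big)\to-\beta'(\theta)\quad\text{a.s.},\tag{1.4}$$

with a continuously differentiable function $\beta$. Nothing beyond (1.2) is assumed. The support may be unbounded, and the quantization error of $P$ itself may be infinite.

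There are two obstacles to (1.3). The first is that optimal centers are not known to depend locally on the sample, so the stabilization theory of Penrose and Yukich (2001) is unavailable. In the plane this can be overcome when a square interacts with its complement only at the order of its perimeter. The principle is due to Aizenman and Wehr (1990), and it was made quantitative for spin systems by Chatterjee (2018) and by Dario, Harel and Peled (2021). Closest to our work is Su (2026), who treats the fluctuations of planar traveling salesman tours by a block approximation without stabilization. We claim no novelty for this principle, and we prove the version that we need.

The second obstacle belongs to quantization. The constraint $|\alpha|\le n$ couples all parts of the sample. Changing the data in a square changes the number of centers left for its complement by an amount of the order of its *area*. The constraint can indeed produce a non-Gaussian limit for a continuous singular $P$ (Example 6.2). Our main new step shows that under (1.2) the constraint may be replaced by a linear price per center together with an arbitrarily small kink at $n$. With exponentially high probability this replacement causes no error at all. The reason is that isolated pairs of observations can absorb or release a center at every price. The same step gives (1.4).

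Section 2 collects the deterministic facts. The replacement of the constraint, (1.4) and the truncation threshold are proved in Section 3. Section 4 contains the planar estimate and Section 5 the main theorem. Section 6 gives the limiting density of optimal centers in the plane and the singular example. The central limit theorem for $d\ge3$, and for $n\to\infty$ with $n/k\to0$, is not settled here.

## 2. Basic properties of the penalized problem

A *configuration* is a finite counting measure $\chi$ on $\mathbb R^d$. Its restriction to $Q$ is $\chi_Q$ and its total mass is $|\chi|$. For a functional $g$ put $D_xg(\chi)=g(\chi+\delta_x)-g(\chi)$. With $d_\varnothing=\infty$, let

$$T_n(\chi)=\min_{|\alpha|\le n}\int d_\alpha^r\,d\chi,\qquad F_\lambda(\chi)=\min_\alpha\Big\{\int d_\alpha^r\,d\chi+\lambda|\alpha|\Big\},\quad\lambda>0.$$

The second functional is the familiar facility location relaxation of the first [see Jain and Vazirani (2001)]. For $0\le\kappa\le\lambda/2$ put $\psi(j)=\lambda(j-n)+\kappa|j-n|$. Since $\psi$ is strictly increasing, we may define

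$$G(\chi)=G_{n,\kappa}(\chi)=\min_\alpha\Big\{\int d_\alpha^r\,d\chi+\psi(|\alpha|)\Big\}=\min_{j\ge0}\{T_j(\chi)+\psi(j)\}.\tag{2.1}$$

Then $G_{0,0}=F_\lambda$ and $F_\lambda-\lambda n\le G\le T_n$. Given $\alpha$, we assign each point of $\chi$ to one of its nearest centers, which is said to *serve* it. Put

$$\rho=2(2\lambda)^{1/r},\qquad \partial_\rho Q=\{x\in Q:\operatorname{dist}(x,Q^c)\le\rho\}.$$

**LEMMA 2.1.** (a) *We have $0\le D_xG\le\lambda+\kappa$. If $\alpha$ is a minimizer in (2.1), then every center serves a point, and $d_\alpha\le\rho/2$ on $\chi$.*

(b) *For every Borel set $Q$,*

$$|G(\chi)-G(\chi_{Q^c})-F_\lambda(\chi_Q)|\le\lambda\chi(\partial_\rho Q)+\kappa\chi(Q).$$

(c) *For $\gamma>0$ there is $M_\gamma$, depending only on $\gamma,\lambda,r$, such that $D_xG(\chi)\le(3\gamma)^r$ whenever $\chi$ has at least $M_\gamma$ points within distance $\gamma$ of $x$.*

PROOF. (a) An additional center, placed at a point of the configuration, removes the distortion of that point and costs at most $\lambda+\kappa\le2\lambda$. Deleting an unused center lowers $\psi$. Monotonicity in $\chi$ is clear.

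(b) A minimizer for $F_\lambda(\chi_Q)$ has at most $\chi(Q)$ centers. Its union with a minimizer for $G(\chi_{Q^c})$ gives

$$G(\chi)\le G(\chi_{Q^c})+F_\lambda(\chi_Q)+\kappa\chi(Q).$$

Conversely, let $\alpha$ be a minimizer for $G(\chi)$. Let $\alpha_1$ consist of the centers serving only points of $Q$, and $\alpha_2$ of those serving points of both $Q$ and $Q^c$. By (a), $|\alpha_1|\le\chi(Q)$ and $|\alpha_2|\le\chi(\partial_\rho Q)$. Using $\alpha\setminus\alpha_1$ for $\chi_{Q^c}$ and $\alpha_1\cup\alpha_2$ for $\chi_Q$, we get

$$G(\chi_{Q^c})+F_\lambda(\chi_Q)\le G(\chi)-(\lambda-\kappa)|\alpha_1|+\lambda(|\alpha_1|+|\alpha_2|).$$

(c) If $\alpha$ is a minimizer, then $D_xG(\chi)\le d_\alpha(x)^r$. If $d_\alpha(x)>3\gamma$, a new center at $x$ lowers the distortion by at least $M_\gamma(2^r-1)\gamma^r$. Choose $M_\gamma$ so that this exceeds $2\lambda$, which contradicts minimality. □

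Let $\mathcal D_L$ be the partition of $\mathbb R^d$ into the cubes $L(z+[0,1)^d)$, $z\in\mathbb Z^d$. Put $F^L_\lambda(\chi)=\sum_{S\in\mathcal D_L}F_\lambda(\chi_S)$ and $F_\lambda^\infty=F_\lambda$. These functionals are subadditive in $\chi$ and satisfy $0\le D_xF^L_\lambda\le\lambda$. Repeated use of (b) with $\kappa=0$ gives

$$0\le F^L_\lambda(\chi)-F_\lambda(\chi)\le\lambda\sum_{S\in\mathcal D_L}\chi(\partial_\rho S).\tag{2.2}$$

Two points $x,y$ of $\chi$ form an *isolated pair* if $0<\|x-y\|\le\rho$ and every other point of $\chi$ is at distance greater than $\rho$ from both. The *weight* of the pair is

$$\min_a(\|x-a\|^r+\|y-a\|^r)=p_r\|x-y\|^r,\qquad p_r=1\wedge2^{1-r}.$$

Distinct isolated pairs are disjoint. Since $p_r\rho^r\ge2\lambda$, every weight in $(0,2\lambda)$ is possible. Let $N_I(\chi)$ be the number of isolated pairs with weight in $I$.

**LEMMA 2.2.** *Let $\kappa>0$, $I_+=(\lambda+\kappa/2,\lambda+\kappa)$ and $I_-=(\lambda-\kappa,\lambda-\kappa/2)$. If*

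$$G(\chi)+\lambda n-F_\lambda(\chi)<\frac\kappa2\min\{N_{I_+}(\chi),N_{I_-}(\chi)\},\tag{2.3}$$

*then every minimizer in (2.1) has exactly $n$ centers, and $G(\chi)=T_n(\chi)$.*

PROOF. Let $\alpha$ be a minimizer. By Lemma 2.1(a), the centers serving an isolated pair serve no other point. Call the pair *joined* if it is served by one center and *split* if it is served by two. Splitting a joined pair uses one more center and lowers the distortion by at least the weight. Joining a split pair saves one center and raises the distortion by at most the weight. These operations can be performed on several pairs at once.

Put $C(\alpha)=\int d_\alpha^r\,d\chi+\lambda|\alpha|$, so that $C(\alpha)\le G(\chi)+\lambda n$.

Suppose $|\alpha|>n$. Saving one center lowers $\psi$ by $\lambda+\kappa$. By minimality, all pairs with weight in $I_+$ are therefore joined. Splitting all of them lowers $C$ by at least $\kappa N_{I_+}/2$. As $C\ge F_\lambda(\chi)$ for every set of centers, this contradicts (2.3).

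Suppose $|\alpha|<n$. One more center raises $\psi$ by $\lambda-\kappa$, so all pairs with weight in $I_-$ are split. Joining all of them lowers $C$ by at least $\kappa N_{I_-}/2$, again a contradiction.

Hence $|\alpha|=n$ and $G(\chi)=\int d_\alpha^r\,d\chi\ge T_n(\chi)\ge G(\chi)$. □

## 3. Strong law, increments and truncation

In this section $d$ is arbitrary. Let $\pi_{\tau,L}$ be a Poisson process of constant intensity $\tau\ge0$ on $[0,L)^d$, and put

$$f_L(u,\tau)=L^{-d}EF_u(\pi_{\tau,L}).$$

For fixed $u,\tau$ and $L'>L$, (2.2) gives $|f_{L'}-f_L|\le C(1/L+L/L')$. Hence $f=f_\infty=\lim_{L\to\infty}f_L$ exists, and $f\le f_L$ by subadditivity. Each $f_L$, $L\le\infty$, is concave in $u$, is Lipschitz in $\tau$ with constant $u$, and satisfies $0\le f_L\le u\tau$. Define

$$\Phi(u)=\int f(u,h(x))\,dx,\qquad\beta(\theta)=\sup_{u>0}\{\Phi(u)-u\theta\}.\tag{3.1}$$

**THEOREM 3.1.** *Assume (1.2). The supremum in (3.1) is attained at a unique point $\lambda=\lambda(\theta)>0$. The function $\beta$ is positive, convex and continuously differentiable on $(0,\theta_0)$, with $\beta'(\theta)=-\lambda(\theta)$. The following statements hold a.s.*

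(a) $k^{r/d}e_{n,r}(P_k)^r\to\beta(\theta)$.

(b) $k^{1+r/d}\big(e_{n,r}(P_k)^r-e_{n+1,r}(P_k)^r\big)\to\lambda$.

(c) *Let $c_k=ck^{-1/d}$ with $c>0$. If $c^r>\lambda$, then $e^{(c_k)}_{n,r}(P_k)=e_{n,r}(P_k)$ for all large $k$. If $c^r<\lambda$, then $e^{(c_k)}_{n,r}(P_k)<e_{n,r}(P_k)$ for all large $k$.*

For compact supports, an upper bound of the order appearing in (b) is given by Hochbaum and Steele (1982), Lemma 2.2, and by Graf and Luschgy (2002), Lemma 3.1. Part (c) is an empirical counterpart, with the exact constant, of the truncation results of Rhee and Talagrand (1989) and of Graf and Luschgy (2002), Proposition 3.3.

Put $\chi_k=\sum_{i\le k}\delta_{k^{1/d}X_i}$, so that

$$T_n(\chi_k)=k^{1+r/d}e_{n,r}(P_k)^r.\tag{3.2}$$

Let $\mu_k$ be the intensity measure of $\chi_k$ and let $\mu_k^s$ be its singular part. For all $\ell,\gamma>0$,

$$\text{there are }o(k)\text{ cubes of }\mathcal D_\ell\text{ outside which }\mu_k^s\text{ has mass at most }\gamma k.\tag{3.3}$$

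To see this, choose a compact Lebesgue null set $K$ with $P_s(K^c)\le\gamma$ and take the cubes that meet $k^{1/d}K$.

We say that events hold *with exponentially high probability* (w.e.h.p.) if, for some $c>0$, their complements have probability at most $e^{-ck}$ for all large $k$. We say that $Y_k\to y$ *exponentially* if $|Y_k-y|\le\varepsilon$ w.e.h.p. for each $\varepsilon>0$. This implies a.s. convergence. Recall the inequality of McDiarmid (1989): if $Y$ is a function of $k$ independent variables, and changing one of them changes $Y$ by at most $C$, then

$$\mathbb P(|Y-EY|>t)\le2\exp(-2t^2/kC^2).\tag{3.4}$$

**LEMMA 3.2.** *Let $u>0$, let $L\in\{1,2,4,\dots\}\cup\{\infty\}$ and let $A$ be a Borel set. Then*

$$k^{-1}F_u^L\big((\chi_k)_{k^{1/d}A}\big)\to\int_Af_L(u,h(x))\,dx\quad\text{exponentially}.$$

PROOF. By (3.4) it suffices to consider expectations. Replacing $\chi_k$ by a Poisson process $\eta$ with intensity $\mu_k$ changes the expectation of the functional by at most $u\sqrt k$. The remaining argument does not use that $P$ has mass one, so we may take $A=\mathbb R^d$.

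Write $\eta=\eta^a+\eta^s$ according to the Lebesgue decomposition. Then

$$F_u^L(\eta^a)\le F_u^L(\eta)\le F_u^L(\eta^a)+F_u^L(\eta^s).$$

Apply (3.3) with dyadic cubes of diameter at most $\gamma$. Place a center in each selected cube and at each point of $\eta^s$ outside these cubes. This gives $EF_u^L(\eta^s)\le o(k)+u\gamma k+\gamma^rk$. So the singular part is negligible.

Replacing $h$ by $h'$ changes both $k^{-1}EF_u^L(\eta^a)$ and the claimed limit by at most $u\|h-h'\|_{L_1}$. We may thus assume that $h$ is constant on each of finitely many boxes and vanishes elsewhere. For finite $L$, the intensity is then constant on all but $o(k)$ cubes of $\mathcal D_L$, and the assertion follows from the definition of $f_L$. The case $L=\infty$ follows because (2.2) gives $\limsup_k k^{-1}E(F_u^L-F_u)(\eta^a)\le C/L$. □

**LEMMA 3.3.** *Let $P_a\ne0$ and $\lambda>0$. For each nonempty open interval $I\subset(0,2\lambda)$ there is $c_I>0$ such that $N_I(\chi_k)\ge c_Ik$ w.e.h.p.*

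PROOF. Let $A=\{z:p_r\|z\|^r\in I\}$ and $B=\{z:\|z\|\le2\rho\}$. Then

$$EN_I(\chi_k)\ge\binom k2\int P(x+k^{-1/d}A)\big(1-P(x+k^{-1/d}B)\big)^{k-2}\,dP(x).$$

By Lebesgue's differentiation theorem and Fatou's lemma,

$$\liminf_k k^{-1}EN_I(\chi_k)\ge\tfrac12\operatorname{vol}(A)\int h^2e^{-h\operatorname{vol}(B)}\,dx>0.$$

Adding a point creates at most one isolated pair. It destroys a bounded number of them, because points of distinct isolated pairs are more than $\rho$ apart. Now apply (3.4). □

**PROPOSITION 3.4.** *Assume (1.2), let $\lambda>0$ be any maximizer in (3.1), and fix $0<\kappa\le\lambda/2$. Then w.e.h.p. every minimizer for $G_{n,\kappa}(\chi_k)$ has exactly $n$ centers and*

$$G_{n,\kappa}(\chi_k)=T_n(\chi_k).$$

*Moreover, $k^{-1}(T_n(\chi_k)+\lambda n-F_\lambda(\chi_k))\to0$ exponentially.*

PROOF. We omit the argument $\chi_k$. By Lemmas 2.2 and 3.3, it is enough to show that

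$$k^{-1}(G+\lambda n-F_\lambda)\to0\quad\text{exponentially}.\tag{3.5}$$

Fix $0<\varepsilon<\lambda$. By Lemma 3.2 and dominated convergence, there is a finite $L$ such that w.e.h.p. both $k^{-1}F_u^L$ and $k^{-1}F_u$ are within $\varepsilon^2/3$ of $\Phi(u)$ for $u=\lambda,\lambda\pm\varepsilon$. We work on this event.

In each $S\in\mathcal D_L$ choose minimizers $\alpha_S^\pm$ for $F_{\lambda\pm\varepsilon}((\chi_k)_S)$, and put $j_\pm=\sum_S|\alpha_S^\pm|$. Evaluating these sets at the price $\lambda$ gives

$$\varepsilon j_+\le F^L_{\lambda+\varepsilon}-F^L_\lambda,\qquad\varepsilon j_-\ge F^L_\lambda-F^L_{\lambda-\varepsilon}.$$

Since $\lambda$ is a maximizer,

$$\Phi(\lambda+\varepsilon)-\Phi(\lambda)\le\varepsilon\theta\le\Phi(\lambda)-\Phi(\lambda-\varepsilon).$$

Hence $j_+\le n+\varepsilon k$ and $j_-\ge n-\varepsilon k$ for large $k$.

Using a $\gamma$-net of $S$ as centers shows that $F_{\lambda\pm\varepsilon}((\chi_k)_S)\le C_\gamma+\gamma^rk$ for each $\gamma>0$. Thus $\max_S|\alpha_S^\pm|=o(k)$, with a deterministic bound. Now replace $\alpha_S^+$ by $\alpha_S^-$ in one cube at a time. At some stage the total number $j$ of centers satisfies $|j-n|\le\varepsilon k$.

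Minimizers in $S$ have at most $\chi_k(S)$ centers. So at the price $\lambda$ each of $\alpha_S^\pm$ costs at most $F_\lambda((\chi_k)_S)+\varepsilon\chi_k(S)$. Consequently

$$G+\lambda n\le T_j+\lambda j+\kappa\varepsilon k\le F_\lambda^L+(1+\kappa)\varepsilon k\le F_\lambda+\big(\varepsilon^2+(1+\kappa)\varepsilon\big)k.$$

As $G+\lambda n\ge F_\lambda$, this proves (3.5). □

PROOF OF THEOREM 3.1. In a minimizer for $F_u$, a point with no neighbor within $2(2u)^{1/r}$ has a center of its own. Hence $f(u,\tau)/u\to\tau$ as $u\to0$. Also $f\le f_L\le uL^{-d}+C\tau L^r$ for every $L$, so $f(u,\tau)/u\to0$ as $u\to\infty$. By dominated convergence, $\Phi(u)/u$ has the respective limits $\theta_0$ and $0$. Thus the supremum in (3.1) is positive and is attained at some $\lambda\in(0,\infty)$.

Part (a) follows from (3.2), Proposition 3.4 and Lemma 3.2.

For (b), apply Proposition 3.4 to $n$ and to $n+1$. By (2.1), w.e.h.p.

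$$T_n\le T_{n+1}+\lambda+\kappa,\qquad T_{n+1}\le T_n-\lambda+\kappa.$$

Since $\kappa$ is arbitrary, (b) follows. It holds for every maximizer $\lambda$, so the maximizer is unique. Because $\Phi$ is concave, the maximizers are exactly the negatives of the subgradients of the convex function $\beta$ at $\theta$. Therefore $\beta$ is differentiable, hence continuously differentiable, and $\beta'=-\lambda$.

For (c), first let $c^r>\lambda$ and choose $\kappa$ with $\lambda+\kappa\le c^r$. If $|\alpha|\le n$ and exactly $i$ points of $\chi_k$ have $d_\alpha>c$, then

$$\int(d_\alpha\wedge c)^r\,d\chi_k\ge T_{n+i}+c^ri\ge G_{n,\kappa}.$$

The right side equals $T_n$ w.e.h.p.

Now let $c^r<\lambda$. By Lemma 3.3 there is w.e.h.p. an isolated pair of weight greater than $3\lambda/2$. It is split in every minimizer for $G_{n+1,\kappa}$, and w.e.h.p. such a minimizer has $n+1$ centers and distortion $T_{n+1}$. Deleting one center of the pair leaves $n$ centers with truncated distortion at most $T_{n+1}+c^r$. By (b), this is eventually smaller than $T_n$. □

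## 4. Functionals with a perimeter bound

From now on $d=2$. We use two known facts about Poisson processes with finite intensity measures.

The first is the Fock space identity [Last and Penrose (2011a), Theorem 1.1]. Let $\zeta$ have intensity $\nu$, let $g(\zeta)$ and $g'(\zeta)$ be square integrable, and let $D^j=D_{x_1}\cdots D_{x_j}$. Then

$$Eg(\zeta)g'(\zeta)=\sum_{j\ge0}\frac1{j!}\int ED^jg(\zeta)\,ED^jg'(\zeta)\,d\nu^j.\tag{4.1}$$

The second is the martingale representation [Last and Penrose (2011b)]. Let $\eta$ have intensity $\mu$. Give its points independent uniform marks in $[0,1]$, and let $\eta_t$ consist of the points with mark less than $t$. For $g$ with $|D_xg|\le K$, put

$$H_t(x)=ED_xg(\xi+\zeta)\big|_{\xi=\eta_t},\qquad\Gamma_A(g)=\int_0^1\!\!\int_AH_t(x)^2\,d\mu(x)\,dt,$$

where $\zeta$ is Poisson with intensity $(1-t)\mu$. Write $\Gamma=\Gamma_{\mathbb R^2}$. Then $g(\eta)-Eg(\eta)$ is the stochastic integral of $H$ against the compensated marked process. In particular,

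$$\operatorname{Var}g(\eta)=E\Gamma(g).\tag{4.2}$$

Since $e^y-1-y\le y^2$ for $|y|\le1$, the exponential martingale of this integral gives $E\exp\{s(g-Eg)-s^2\Gamma(g)\}\le1$ for $|s|K\le1$. Use this with $2s$ and apply the Cauchy–Schwarz inequality to obtain

$$\log Ee^{s(g(\eta)-Eg(\eta))}\le\tfrac12\log Ee^{4s^2\Gamma(g)},\qquad2|s|K\le1.\tag{4.3}$$

The next proposition is our form of the Aizenman–Wehr principle. Its proof adapts to Poisson input the combination of a chaos expansion with a choice among many scales that Chatterjee (2018) used for Gaussian fields.

**PROPOSITION 4.1.** *Given $\tau,K,\rho,\varepsilon>0$, there are $L_0$ and $C$ such that the following holds for every power of two $L\ge L_0$. Let $S\in\mathcal D_L$, and suppose that $\mu(U)\le\tau$ for all $U\in\mathcal D_1$ with $U\subset S$. Let $g$ be measurable with $|D_xg|\le K$, and suppose that*

$$|g(\chi)-g(\chi_{Q^c})|\le K\big(\chi(\partial_\rho Q)+\ell^{-1}\chi(Q)\big)\tag{4.4}$$

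*for all $\chi$, all $\ell=1,2,4,\dots,L$ and all $Q\in\mathcal D_\ell$ with $Q\subset S$. Then there is a deterministic function $\omega$, with $0\le\omega\le CL\,1_S$ and $\int\omega\,d\mu\le\varepsilon L^2$, such that*

$$\Gamma_S(g)\le\varepsilon L^2+\int\omega\,d\eta.$$

PROOF. We may take $K=1$. For $Q$ as in (4.4), put $\omega_Q=1_{\partial_\rho Q}+\ell^{-1}1_Q$. Because $d=2$,

$$\int\omega_Q\,d\mu\le C_1\ell,\tag{4.5}$$

where $C_1$ depends only on $\tau$, $\rho$ and the norm. Let $s\ge1$, let $J$ be an integer with $M:=2^J\ge s$, and put $L_0=M^J$. The values of $s$ and $J$ are chosen at the end.

*Step 1.* Fix $t<1$ and a configuration $\xi$. Let $\nu=(1-t)\mu$, let $\zeta$ be Poisson with intensity $\nu$, and put $\varphi_j=ED^jg(\xi+\zeta)$. Then $|\varphi_1|\le1$. Define

$$V_A=\sum_{j\ge1}\frac1{j!}\int_{A^j}\varphi_j^2\,d\nu^j.$$

Applying (4.1) to $D_xg(\xi+\cdot)$ and integrating over $x\in A$ shows that $V_A\le\nu(A)$.

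Take $1\le i\le J$, $\ell=M^i$, and $Q\in\mathcal D_\ell$ with $Q\subset S$. Put $w=(s/\ell)\varphi_11_Q$, so that $|w|\le1$. A Poisson process $\zeta'$ with intensity $(1+w)\nu$ has the likelihood ratio

$$Z(\zeta)=e^{-\int w\,d\nu}\prod_{x\in\zeta}(1+w(x)),$$

and $ED^jZ(\zeta)=w^{\otimes j}$. By (4.1),

$$Eg(\xi+\zeta')-Eg(\xi+\zeta)=\frac s\ell\int_Q\varphi_1^2\,d\nu+\sum_{j\ge2}\frac1{j!}\int_{Q^j}\varphi_jw^{\otimes j}\,d\nu^j.\tag{4.6}$$

The processes $\zeta$ and $\zeta'$ have the same law outside $Q$. By (4.4) and (4.5), the left side of (4.6) is at most $2\int\omega_Q\,d\xi+3C_1\ell$.

*Step 2.* Divide $Q$ into $M^2$ squares $Q'$ of side $\ell/M$. We have

$$\int w^2\,d\nu\le s^2\tau,\qquad\int_{Q'}w^2\,d\nu\le s^2\tau M^{-2}.$$

In the series in (4.6), split $Q^j$ into $\bigcup_{Q'}(Q')^j$ and its complement. By the Cauchy–Schwarz inequality, the first part has absolute value at most

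$$V_Q^{1/2}\Big(M^2\sum_{j\ge2}\frac{(s^2\tau M^{-2})^j}{j!}\Big)^{1/2}\le\frac{\sqrt\tau\,\ell}{M}\,e^{s^2\tau/2}.$$

The second has absolute value at most $(V_Q-\sum_{Q'}V_{Q'})^{1/2}e^{s^2\tau/2}$. Therefore

$$s\int_Q\varphi_1^2\,d\nu\le2\ell\int\omega_Q\,d\xi+3C_1\ell^2+e^{s^2\tau/2}\Big\{\frac{\sqrt\tau\,\ell^2}M+\ell\Big(V_Q-\sum_{Q'}V_{Q'}\Big)^{1/2}\Big\}.\tag{4.7}$$

*Step 3.* Let $V^{(i)}$ be the sum of $V_Q$ over the squares $Q\in\mathcal D_{M^i}$ contained in $S$. Then $0\le V^{(0)}\le\dots\le V^{(J)}\le\tau L^2$. There are $L^2/M^{2i}$ squares at level $i$, so two applications of the Cauchy–Schwarz inequality give

$$\frac1J\sum_{i=1}^J\sum_QM^i\Big(V_Q-\sum_{Q'}V_{Q'}\Big)^{1/2}\le\frac LJ\sum_{i=1}^J\big(V^{(i)}-V^{(i-1)}\big)^{1/2}\le L^2\sqrt{\tau/J}.$$

Sum (4.7) over $Q$, average over $i$, and take $\xi=\eta_t\le\eta$. This yields

$$(1-t)\int_SH_t^2\,d\mu\le\int\omega_0\,d\eta+\frac{L^2}s\Big\{3C_1+\sqrt\tau\,e^{s^2\tau/2}\big(2^{-J}+J^{-1/2}\big)\Big\},\tag{4.8}$$

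where

$$\omega_0=\frac2{sJ}\sum_{i=1}^J\sum_QM^i\omega_Q.$$

We have $\omega_0\le4L\,1_S$, and $\int\omega_0\,d\mu\le2C_1L^2/s$ by (4.5).

Choose $\gamma\in(0,1)$ with $\gamma\tau\le\varepsilon/2$. The times $t>1-\gamma$ contribute at most $\varepsilon L^2/2$ to $\Gamma_S(g)$. The other times contribute at most $\gamma^{-1}$ times the right side of (4.8). Put $\omega=\omega_0/\gamma$, and choose first $s$ and then $J$ sufficiently large. □

## 5. Central limit theorem and sharp concentration

For $\lambda>0$ define

$$v_L(\tau)=L^{-2}\operatorname{Var}F_\lambda(\pi_{\tau,L}),\qquad b_L(\tau)=L^{-2}\operatorname{Cov}\big(F_\lambda(\pi_{\tau,L}),|\pi_{\tau,L}|\big).$$

Lemma 5.2 below shows that these have limits $v$ and $b$ as $L\to\infty$ through powers of two. With $\lambda=\lambda(\theta)$ from Theorem 3.1, put

$$\bar v=\int v(h(x))\,dx,\qquad\bar b=\int b(h(x))\,dx,\qquad\sigma^2=\bar v-\bar b^2.\tag{5.1}$$

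**THEOREM 5.1.** *Let $P$ be a probability measure on $\mathbb R^2$, let the norm and $r>0$ be arbitrary, and assume (1.2). Let $m_k$ be a median of $e_{n,r}(P_k)^r$ and put*

$$W_k=k^{(1+r)/2}\big(e_{n,r}(P_k)^r-m_k\big).$$

*Then $0<\sigma^2<\infty$, and the following statements hold.*

(a) *$W_k\to N(0,\sigma^2)$ in distribution.*

(b) *If $t_k\to\infty$ and $t_k=o(\sqrt k)$, then for both signs*

$$t_k^{-2}\log\mathbb P(\pm W_k>t_k)\to-\frac1{2\sigma^2}.$$

(c) *If $E\|X_1\|^q<\infty$ for some $q>0$, then $m_k$ may be replaced by the mean, and*

$$k^{1+r}\operatorname{Var}\big(e_{n,r}(P_k)^r\big)\to\sigma^2.$$

Under (1.2), the two-sided inequality of Graf and Luschgy (2002), Theorem 5.2, which is centered at $e_{n,r}(P)^r$, applies only to deviations at least of the order $k^{-r/2}$ of the error itself. Parts (a) and (b) describe the smaller deviations from the median, with the exact constant.

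**LEMMA 5.2.** *For each $\lambda>0$, the limits $v=\lim v_L$ and $b=\lim b_L$ along powers of two exist uniformly on bounded sets. For $\tau>0$,*

$$b(\tau)^2/\tau<v(\tau)\le\lambda^2\tau.$$

*Furthermore, $f(\lambda,\cdot)$ is continuously differentiable on $(0,\infty)$ and $b(\tau)=\tau\,\partial_\tau f(\lambda,\tau)$.*

PROOF. By (4.2), $v_L(\tau)\le\lambda^2\tau$. Put $g=F_\lambda-F_\lambda^L$. If $Q\subset S\in\mathcal D_L$, then

$$g(\chi)-g(\chi_{Q^c})=[F_\lambda(\chi)-F_\lambda(\chi_{Q^c})]-[F_\lambda(\chi_S)-F_\lambda(\chi_{S\setminus Q})].$$

By Lemma 2.1(b), each bracket is within $\lambda\chi(\partial_\rho Q)$ of $F_\lambda(\chi_Q)$. So Proposition 4.1 applies with $K=2\lambda$. Together with (4.2), it gives $\operatorname{Var}g(\pi_{\tau,L'})\le2\varepsilon L'^2$ for powers of two $L'\ge L\ge L_0$, uniformly for bounded $\tau$.

The summands of $F^L_\lambda(\pi_{\tau,L'})$ are i.i.d. Hence

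$$|\sqrt{v_{L'}}-\sqrt{v_L}|\le\sqrt{2\varepsilon},\qquad|b_{L'}-b_L|\le\sqrt{2\varepsilon\tau}.$$

This proves the uniform convergence. Differentiating the Poisson series gives $b_L=\tau\,\partial_\tau f_L$, which is continuous. The last assertion follows.

For the strict inequality we condition on local patterns, as in Avram and Bertsimas (1993). Choose a power of two $\ell$ and a ball $B\subset[0,\ell)^2$ that has diameter less than $\lambda^{1/r}$ and lies at distance greater than $\rho$ from the complement of the square. Call $Q\in\mathcal D_\ell$ *marked* if it contains exactly two points of $\pi=\pi_{\tau,L}$, both in the corresponding translate of $B$.

By Lemma 2.1(b), a marked square with points $x,y$ contributes exactly $\lambda+p_r\|x-y\|^r$ to $F_\lambda(\pi)$. Condition on the set of marked squares and on all points outside them. Then $|\pi|$ is fixed, and these contributions are i.i.d. with positive variance. The expected number of marked squares is a positive multiple of $L^2$. Thus

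$$L^{-2}\operatorname{Var}\big(F_\lambda(\pi)-a|\pi|\big)\ge c_0>0$$

for all real $a$ and all powers of two $L\ge\ell$. Taking $a=b_L/\tau$ gives $v_L-b_L^2/\tau\ge c_0$. □

Since $0<\int h\le1$, the lemma and the Cauchy–Schwarz inequality give

$$\bar b^2\le\int_{\{h>0\}}\frac{b(h)^2}h\,dx<\bar v\le\lambda^2.$$

So $0<\sigma^2<\infty$.

Let $N$ be a Poisson variable with mean $k$, independent of the observations. Then $\eta=\sum_{i\le N}\delta_{\sqrt kX_i}$ is a Poisson process with intensity $\mu_k$. For a sequence $1\le t_k=o(\sqrt k)$, write

$$s_k=t_k/\sqrt k,\qquad\Lambda_k(Y)=t_k^{-2}\log Ee^{s_k(Y-EY)}.$$

**PROPOSITION 5.3.** *Let $G=G_{n,\kappa_k}$ with $\kappa_k\to0$. For all real $a_1,a_2$,*

$$\Lambda_k\big(a_1G(\eta)+a_2N\big)\to\Psi:=\tfrac12\big(a_1^2\bar v+2a_1a_2\bar b+a_2^2\big).$$

PROOF. Fix $\varepsilon>0$. In this proof $C$ depends only on $\lambda,a_1,a_2$. Choose $R$ and $\tau$ such that $\operatorname{vol}\{h=\tau\}=0$ and the set $A=\{x\in[-R,R]^2:h(x)<\tau\}$ satisfies $P_a(A^c)<\varepsilon$. Choose a power of two $L$ for which Proposition 4.1 holds with the parameters $\tau$, $2\lambda$, $\rho$, $\varepsilon/4R^2$, and for which

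$$\int_A\big(|v_L-v|+|b_L-b|\big)(h(x))\,dx\le\varepsilon.$$

Call $S\in\mathcal D_L$ *regular* if $S\subset\sqrt k[-R,R]^2$ and each of its unit squares has $\mu_k$-mass at most $\tau$. There are at most $4R^2k/L^2$ regular squares. Let $S_k(x)$ be the square of $\mathcal D_L$ containing $\sqrt kx$, and let $A_k=\{x:S_k(x)\text{ is regular}\}$. By Lebesgue's differentiation theorem,

$$|\mu_k-h(x)\operatorname{vol}|\big(S_k(x)\big)\to0\quad\text{for Lebesgue almost every }x,\tag{5.2}$$

where $|\cdot|$ denotes total variation. In particular, $1_{A_k}\to1_A$ almost everywhere. Put

$$B(\chi)=\sum_{S\text{ regular}}F_\lambda(\chi_S),\qquad g=G-B.$$

*Step 1: the remainder.* We have $|D_xg|\le2\lambda$. If $Q$ lies in a regular square, two applications of Lemma 2.1(b) give

$$|g(\chi)-g(\chi_{Q^c})|\le2\lambda\chi(\partial_\rho Q)+\kappa_k\chi(Q).$$

As soon as $\kappa_k\le2\lambda/L$, this implies (4.4). So the regular squares contribute at most $\varepsilon k+\int\omega\,d\eta$ to $\Gamma(g)$, where $\omega\ge0$ is bounded uniformly in $k$ and $\int\omega\,d\mu_k\le\varepsilon k$.

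Outside the regular squares, $D_xg=D_xG$. The absolutely continuous part of $\mu_k$ eventually has mass at most $\varepsilon k$ there, and so contributes at most $4\lambda^2\varepsilon k$.

For the singular part, take a grid of squares of diameter at most $\gamma$, and let $U(x)$ be the square containing $x$. For $x$ outside the regular squares, Lemma 2.1(c) gives

$$0\le H_t(x)\le(3\gamma)^r+2\lambda\,\mathbb P\big\{\operatorname{Poisson}\big((1-t)\mu_k(U(x))\big)<M_\gamma\big\}.$$

By (3.3), the grid squares whose $\mu_k$-mass is below any fixed bound carry $\mu_k^s$-mass $o(k)$. As $\gamma$ is arbitrary, the singular contribution is bounded by a deterministic quantity that is $o(k)$.

Altogether, $\Gamma(g)\le C\varepsilon k+\int\omega\,d\eta$ for large $k$. Now use (4.3), the formula $\log E\exp(y\int\omega\,d\eta)=\int(e^{y\omega}-1)\,d\mu_k$, and $s_k\to0$. For $Y'=a_1g(\eta)$ we obtain

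$$\limsup_k\Lambda_k(zY')\le C\varepsilon z^2,\qquad z\in\mathbb R.\tag{5.3}$$

*Step 2: the block sum.* Put $Y=a_1B(\eta)+a_2N$. This is the sum of the $O(k)$ independent variables $a_1F_\lambda(\eta_S)+a_2\eta(S)$, $S$ regular, and of $a_2$ times an independent Poisson variable with mean at most $k$. Each of the former is bounded in absolute value by $C\eta(S)$, and $E\eta(S)\le\tau L^2$. Taylor expansion of the cumulant generating functions therefore gives, for fixed $z$,

$$\Lambda_k(zY)=\frac{z^2}{2k}\operatorname{Var}Y+O(s_k).$$

With $S=S_k(x)$ in the integrand,

$$\frac{\operatorname{Var}Y}k=a_2^2+L^{-2}\int_{A_k}\Big\{a_1^2\operatorname{Var}F_\lambda(\eta_S)+2a_1a_2\operatorname{Cov}\big(F_\lambda(\eta_S),\eta(S)\big)\Big\}\,dx.$$

By (5.2), for almost every $x$ the law of $\eta_S$ is asymptotic in total variation to that of a translate of $\pi_{h(x),L}$. All moments involved are uniformly bounded on $A_k$. By bounded convergence,

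$$\frac{\operatorname{Var}Y}k\to2\Psi_\varepsilon:=a_2^2+\int_A\big\{a_1^2v_L(h)+2a_1a_2b_L(h)\big\}\,dx.$$

Thus $\Lambda_k(zY)\to z^2\Psi_\varepsilon$. The choice of $A$ and $L$, with $v(h)\le\lambda^2h$ and $|b(h)|\le\lambda h$, gives $|\Psi_\varepsilon-\Psi|\le C\varepsilon$.

*Step 3.* We have $Y+Y'=a_1G(\eta)+a_2N$. By Hölder's inequality $\Lambda_k$ is convex. For $0<\gamma<1$ it follows that

$$\Lambda_k(Y+Y')\le(1-\gamma)\Lambda_k\Big(\frac Y{1-\gamma}\Big)+\gamma\Lambda_k\Big(\frac{Y'}\gamma\Big),$$

$$\Lambda_k\big((1-\gamma)Y\big)\le(1-\gamma)\Lambda_k(Y+Y')+\gamma\Lambda_k\Big(-\frac{1-\gamma}\gamma Y'\Big).$$

Insert (5.3) and Step 2, and let $k\to\infty$, $\varepsilon\to0$ and $\gamma\to0$ in this order. □

PROOF OF THEOREM 5.1. Let $1\le t_k=o(\sqrt k)$. Proposition 3.4 holds for each fixed $\kappa$, and $t_k\sqrt k=o(k)$. We can therefore choose $\kappa_k\to0$ so slowly that $G=G_{n,\kappa_k}$ satisfies

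$$\mathbb P\big(G(\chi_k)\ne T_n(\chi_k)\big)\le e^{-t_k\sqrt k}\tag{5.4}$$

for large $k$. Put

$$U_k=\frac{G(\chi_k)-EG(\eta)}{t_k\sqrt k},\qquad Y_k=\frac{G(\eta)-EG(\eta)}{t_k\sqrt k},\qquad Z_k=\frac{N-k}{t_k\sqrt k}.$$

Then $U_k$ is independent of $Z_k$, and $|U_k-Y_k|\le2\lambda|Z_k|$ by Lemma 2.1(a). Hence, for $\varepsilon>0$,

$$\mathbb P\big(Y_k>x+2\lambda\varepsilon\,\big|\,|Z_k|<\varepsilon\big)\le\mathbb P(U_k>x)\le\mathbb P\big(Y_k>x-2\lambda\varepsilon\,\big|\,|Z_k|<\varepsilon\big).\tag{5.5}$$

(a) Take $t_k=1$. By Proposition 5.3, $(Y_k,Z_k)$ converges in distribution to $(\bar bZ+\sigma Z',Z)$, where $Z,Z'$ are independent standard normal variables. Letting $k\to\infty$ and then $\varepsilon\to0$ in (5.5) gives $U_k\to N(0,\sigma^2)$. By (5.4), $(T_n(\chi_k)-EG(\eta))/\sqrt k$ has the same limit. Since $\sigma>0$,

$$k^{1+r/2}m_k=EG(\eta)+o(\sqrt k).\tag{5.6}$$

This proves (a). The argument establishes (5.6) for every sequence $\kappa_k\to0$ for which the probability in (5.4) tends to zero.

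(b) Let $t_k\to\infty$. By Proposition 5.3 and the Gärtner–Ellis theorem [Dembo and Zeitouni (1998), Theorem 2.3.6], $(Y_k,Z_k)$ satisfies the large deviation principle with speed $t_k^2$ and rate function

$$\frac{(y-\bar bz)^2}{2\sigma^2}+\frac{z^2}2.$$

Also $\mathbb P(|Z_k|<\varepsilon)\to1$. Letting $k\to\infty$ and $\varepsilon\to0$ in (5.5), we get

$$t_k^{-2}\log\mathbb P(U_k>x)\to-x^2/2\sigma^2,\qquad x>0.$$

The same argument applies to $-U_k$. Since $t_k\sqrt k/t_k^2\to\infty$, the assertion follows from (5.4) and (5.6).

(c) Take $t_k=1$ again. Let $R_k$ be the $n$th largest of $\|X_1\|,\dots,\|X_k\|$. Using the origin and the $n-1$ observations of largest norm as centers gives

$$-\lambda n\le G(\chi_k)\le T_n(\chi_k)\le k^{1+r/2}R_k^r.$$

Moreover, $\mathbb P(R_k>y)\le2^k(y^{-q}E\|X_1\|^q)^n$. By (1.2), $ER_k^{4r}$ is therefore bounded for large $k$. The Cauchy–Schwarz inequality and (5.4) now give $E(T_n(\chi_k)-G(\chi_k))^2\to0$.

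Finally, $|EU_k|\le2\lambda E|Z_k|\le2\lambda$, so (3.4) shows that $U_k^2$ is uniformly integrable. Thus $EU_k\to0$ and $\operatorname{Var}U_k\to\sigma^2$. Together with (5.6), this proves (c). □

REMARK. Under the hypotheses of Theorem 5.1, part (b) and the Borel–Cantelli lemma give the a.s. rate

$$\limsup_{k\to\infty}\frac{k^{(1+r)/2}}{\sqrt{2\log k}}\,\big|e_{n,r}(P_k)^r-m_k\big|\le\sigma.$$

## 6. Point densities and singular distributions

In the classical theory, optimal centers for $P$ have a limiting density proportional to $h^{d/(d+r)}$ [see Graf and Luschgy (2000), Section 7]. Its planar counterpart under (1.2) is as follows.

**THEOREM 6.1.** *Let $d=2$ and assume (1.2). Then $f$ is continuously differentiable on $(0,\infty)^2$, and $\beta$ is strictly convex on $(0,\theta_0)$. Almost surely, for every choice of minimizers $\alpha_k$ in (1.1),*

$$\frac1n\sum_{a\in\alpha_k}\delta_a\to\frac1\theta\,\partial_uf\big(\lambda(\theta),h(x)\big)\,dx\quad\text{weakly}.$$

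PROOF. Dilating configurations gives $f(u,\tau)=u^{1-2/r}f(1,u^{2/r}\tau)$. So $f$ is continuously differentiable by Lemma 5.2. Since $0\le\partial_uf\le\tau$, we may differentiate $\Phi$ under the integral, and $\Phi'(\lambda(\theta))=\theta$. Thus $\beta'=-\lambda(\cdot)$ is injective and $\beta$ is strictly convex. This also shows that the claimed limit is a probability measure.

Let $A$ be an open rectangle with $P(\partial A)=0$. Put $Q=\sqrt kA$, $\chi=\chi_k$ and $\alpha=\sqrt k\,\alpha_k$. Almost surely, only $o(k)$ points of $\chi$ lie within $\rho$ of $\partial Q$. By Proposition 3.4, $\alpha$ is eventually a minimizer for $G_{n,\lambda/2}(\chi)$, so Lemma 2.1(a) applies to it.

Let $\alpha'$ and $\alpha''$ consist of the centers serving a point of $Q$ and of $Q^c$, respectively. Then $|\alpha'|+|\alpha''|=n+o(k)$ and $|\alpha'|=|\alpha\cap Q|+o(k)$. By Proposition 3.4 and subadditivity,

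$$\Big(\int_Qd_\alpha^r\,d\chi+\lambda|\alpha'|\Big)+\Big(\int_{Q^c}d_\alpha^r\,d\chi+\lambda|\alpha''|\Big)\le F_\lambda(\chi_Q)+F_\lambda(\chi_{Q^c})+o(k).$$

The second bracket is at least $F_\lambda(\chi_{Q^c})$. Hence, for $u>0$,

$$F_u(\chi_Q)\le F_\lambda(\chi_Q)+(u-\lambda)|\alpha'|+o(k).$$

Apply Lemma 3.2 and let $u\to\lambda$ from both sides through rational values. This gives

$$|\alpha_k\cap A|/k\to\int_A\partial_uf(\lambda,h(x))\,dx.$$

A suitable countable family of such rectangles determines weak convergence. □

The last example shows that asymptotic normality can fail when $P_a=0$, even if $P$ has compact support and no atoms.

**EXAMPLE 6.2.** Let $z\in\mathbb R^2$ have norm one and let $a_j=2^{-2^j}$. Let $P$ be the law of $z\sum_{j\ge1}\epsilon_ja_j$, where the $\epsilon_j$ are independent and uniform on $\{0,1\}$. Take $k=2^j$ and $n=\lfloor(1-e^{-1})k\rfloor$.

The first $j$ digits divide the support into $k$ pieces of equal mass and diameter at most $2a_j^2$. Two pieces that differ only in the $j$th digit, called siblings, are at distance $(1+o(1))a_j$. Any other two are at distance at least $\sqrt{a_j}/2$. Let $O_k$ be the number of occupied pieces. By the occupancy limit theorem of Weiss (1958), $(O_k-n)/\sqrt k$ converges in distribution to a nondegenerate centered normal variable $Z$.

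With probability tending to one, the number of sibling pairs with exactly one observation in each piece is of order $k$, and so exceeds $O_k-n$. Give each occupied piece a center, and then join $(O_k-n)^+$ of these pairs. Since $k(2a_j^2)^r=o(a_j^r)$, this yields

$$k\,e_{n,r}(P_k)^r\le p_ra_j^r\big\{(1+o(1))(O_k-n)^++o(1)\big\}.$$

For the reverse bound, keep one observation in each occupied piece. A center serving $i$ of these incurs distortion at least $(1-o(1))(i-1)p_ra_j^r$. This is clear for $i\le2$. For $i\ge3$ it holds because at least $i-2$ of them are at distance at least $\sqrt{a_j}/4$ from the center. Summing over the centers gives the matching lower bound. Therefore, along $k=2^j$,

$$\frac{\sqrt k}{p_ra_j^r}\,e_{n,r}(P_k)^r\to Z^+\quad\text{in distribution}.$$

By convergence of types, no affine normalization has a nondegenerate normal limit.
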